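# SHARP BOUNDS ON CONSTANT STEP SIZES IN VISCOSITY APPROXIMATIONS FOR GENERAL SPLIT VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The inertial viscosity algorithm of Patel and Shukla averages $N$ split resolvent steps with weights $\gamma_i$ and requires every normalized step size $s_i=\lambda_i\|\Upsilon\|^2$ to be less than $2$. We determine how far this bound can be raised when the weights, step sizes and resolvent parameters are constant. For maximal monotone mappings we find the exact region of strong convergence; in it, all steps are less than $4$. For subdifferentials, with a sufficiently damped fixed point step, the region is larger. If $4/3\le s_i<4$ for all $i$, convergence for all such problems is equivalent to $\sum_i\gamma_is_i<2$. If $N\ge2$, the supremum of the admissible values of $s_1$, over all choices of the other steps, is $\min\{1+1/\gamma_1,\ 4/(1-\gamma_1)\}$. The best possible universal bound for subdifferentials is therefore $3+\sqrt5$. All counterexamples are linear and at most two-dimensional.

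*Key words and phrases:* Split variational inclusion problem; Viscosity approximation; Demimetric mapping; Step size; Lyapunov function.

2020 *Mathematics Subject Classification.* Primary 47J25; 47H05; 47H09.

## 1. INTRODUCTION

In 2002, Byrne [3] proposed the CQ algorithm for the split feasibility problem. Ten years later, Byrne, Censor, Gibali and Reich [4] replaced its projections by resolvents and obtained the iteration
$$\zeta_{n+1}=J^{\chi}_\beta\big[\zeta_n-\lambda\Upsilon^*(I-J^{\Xi}_\beta)\Upsilon\zeta_n\big],\qquad 0<\lambda<2/\|\Upsilon\|^2 .$$
Here $\Upsilon:\Sigma_1\to\Sigma_2$ is a nonzero bounded linear mapping between real Hilbert spaces, $\chi$ and $\Xi$ are maximal monotone, and $J^\chi_\beta=(I+\beta\chi)^{-1}$. Kazmi and Rizvi [8] added a viscosity term. In 2023, Pan and Wang [11] treated the general split variational inclusion problem for two families of maximal monotone mappings, whose solution set is
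$$\Theta=\{\zeta\in\Sigma_1:\ 0\in\chi_i(\zeta),\ 0\in\Xi_i(\Upsilon\zeta),\ i=1,\dots,N\}.$$
In 2024, Patel and Shukla [12] combined this problem with fixed point problems for the following class, which goes back to Takahashi [17]. We use the norm of $\Sigma_1$ in the definition.

**Definition 1.1.** Let $\xi<1$. A mapping $\Lambda:\Sigma_1\to\Sigma_1$ with $\operatorname{Fix}\Lambda\ne\emptyset$ is *$\xi$-demimetric* if
$$\langle\zeta-p,\zeta-\Lambda\zeta\rangle\ge\tfrac{1-\xi}2\|\zeta-\Lambda\zeta\|^2\qquad(\zeta\in\Sigma_1,\ p\in\operatorname{Fix}\Lambda).$$

Let $\Lambda_1,\dots,\Lambda_N$ be $\xi$-demimetric, with each $I-\Lambda_i$ demiclosed at $0$. Assume that the closed convex set $\Omega=\Theta\cap\bigcap_i\operatorname{Fix}\Lambda_i$ is nonempty. Let $F$ be a contraction with coefficient $\rho<1$, and let $\zeta^\dagger$ be the fixed point of $P_\Omega F$. For constants $\gamma_i,\lambda_i,\beta_i>0$ with $\sum_i\gamma_i=1$, the algorithm of [12] is
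$$\begin{cases}\eta_n=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}),\\[2pt] \varpi_n=\sum_{i=1}^N\gamma_iJ^{\chi_i}_{\beta_i}\big[\eta_n-\lambda_i\Upsilon^*(I-J^{\Xi_i}_{\beta_i})\Upsilon\eta_n\big],\\[2pt] \zeta_{n+1}=\alpha_nF(\zeta_n)+(1-\alpha_n)\big[\delta_n\varpi_n+(1-\delta_n)\Lambda^{(n)}\varpi_n\big],\end{cases}\tag{1.1}$$
where $\Lambda^{(n)}=(1-q_n)I+\frac{q_n}N\sum_i\Lambda_i$. The parameters $\delta_n$ and $q_n$ enter only through $\tau_n=(1-\delta_n)q_n/(1-\xi)$. We assume:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\theta_n=\min\{\theta,\varepsilon_n/\|\zeta_n-\zeta_{n-1}\|\}$, where $\theta>0$, $0<\varepsilon_n=o(\alpha_n)$ and $\varepsilon_n/0=\infty$;
- (C3) $0<\inf_n\tau_n\le\sup_n\tau_n\le\tau^*<1$.

**Definition 1.2.** A pair $(\gamma,s)=((\gamma_i),(s_i))$ is *admissible* for a class of problems if there is $\tau^*\in(0,1)$ such that $\zeta_n\to\zeta^\dagger$ strongly for every problem in the class, the steps $\lambda_i=s_i/\|\Upsilon\|^2$, all $\beta_i>0$, all starting points and all parameters satisfying (C1)–(C3).

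We write $\mathcal M$ for the class of all problems. We write $\mathcal S$ for the class in which all $\chi_i$ and $\Xi_i$ are subdifferentials of proper lower semicontinuous convex functions. It contains the multiple-sets split feasibility problem.

The theorem of [12] assumes $s_i<2$ for all $i$. The closest earlier way of passing this bound is the calculus of conically averaged mappings of Bartz, Dao and Phan [1] and Giselsson and Moursi [5]. It handles forward–backward steps with $s_i<4$. It implies that the second line of (1.1) is an averaged mapping when, in addition, $\sum_i\gamma_is_i/(4-s_i)<1$. Long steps distributed over time are studied in [6], and sharp parameter ranges for other splitting methods in [14, 15].

Theorem 3.1 shows that this calculus is optimal for $\mathcal M$, and it decides the boundary. Our main results, Theorems 3.2 and 3.3, go beyond it for $\mathcal S$, provided $\tau^*$ is small. They cover steps for which the second line of (1.1) need not even be quasi-nonexpansive, including steps larger than $4$. For example, with four equal weights, the supremum for one step is $16/5$ in $\mathcal M$ and $5$ in $\mathcal S$.

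Several of our tools are borrowed. Lyapunov functions made of quadratic terms and function values are used in [9, 18]. The homotopy in Lemma 2.3 follows an idea from [10]. Complex multipliers serve as extremal examples in [7], and Lemma 2.4(ii) is in the spirit of Suzuki's work [16] on Halpern's iteration.

## 2. PRELIMINARIES

Recall that $G$ is firmly nonexpansive if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$.

**Lemma 2.1.** [2] *Let $\beta>0$.*

(i) *If $\chi$ is maximal monotone, then $J^\chi_\beta$ and $I-J^\chi_\beta$ are firmly nonexpansive. Every firmly nonexpansive self-mapping of a Hilbert space is such a resolvent.*

(ii) *If $\chi$ is a subdifferential, then $I-J^\chi_\beta$ is the gradient of a convex function.*

(iii) *If $f$ is convex and $\nabla f$ is nonexpansive, then*
$$f(y)-f(x)\le\langle\nabla f(y),y-x\rangle-\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$

(iv) *If $G$ is firmly nonexpansive, $x_k\rightharpoonup x$ and $Gx_k\to0$, then $Gx=0$.*

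**Lemma 2.2.** [13] *Let $\Pi_n\ge0$ and $\Pi_{n+1}\le(1-a_n)\Pi_n+a_n\Psi_n$, where $a_n\in(0,1)$ and $\sum_n a_n=\infty$. Suppose that $\limsup_k\Psi_{n_k}\le0$ for every subsequence with $\liminf_k(\Pi_{n_k+1}-\Pi_{n_k})\ge0$. Then $\Pi_n\to0$.*

Put $p=\zeta^\dagger$ and
$$G_i=\|\Upsilon\|^{-2}\Upsilon^*(I-J^{\Xi_i}_{\beta_i})\Upsilon,\qquad B_i=I-J^{\chi_i}_{\beta_i}.$$
These mappings are firmly nonexpansive. Their common zero set is $\Theta$, because
$$\|\Upsilon\|^2\langle G_ix,x-p\rangle\ge\|(I-J^{\Xi_i}_{\beta_i})\Upsilon x\|^2 .$$
If $\Xi_i$ is a subdifferential, then $G_i=\nabla f_i$ with $f_i$ convex and $f_i(p)=0$. Likewise, $B_i=\nabla h_i$ with $h_i$ convex and $h_i(p)=0$ if $\chi_i$ is a subdifferential. Our convergence proofs use only these properties of $G_i$ and $B_i$.

For $x\in\Sigma_1$ write
$$g_i=G_ix,\qquad b_i=B_i(x-s_ig_i),\qquad r_i=s_ig_i+b_i,$$
$$R=\sum_i\gamma_ir_i,\qquad Tx=x-R,\qquad e(x)=\sum_i(\|g_i\|+\|b_i\|).$$
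Then $\varpi_n=T\eta_n$. With $c_i=1-s_i/4$, put
$$E_i=s_i\|g_i\|^2+\langle b_i,r_i\rangle=c_i\|r_i\|^2+s_i\|g_i-r_i/2\|^2 .\tag{2.1}$$
We have the identity
$$\langle r_i,x-p\rangle=E_i+s_i\langle g_i,x-p-g_i\rangle+\langle b_i,x-p-r_i\rangle .\tag{2.2}$$
Its last two terms are nonnegative by firm nonexpansiveness. Hence
$$\tfrac12\|x-p\|^2-\tfrac12\|Tx-p\|^2=\langle R,x-p\rangle-\tfrac12\|R\|^2\ge\sum_i\gamma_iE_i-\tfrac12\|R\|^2 .\tag{2.3}$$

A *corrector* is a function $W(x)$ that is a linear combination of those $f_i(x)$ and $h_i(x)$ which exist, and of inner products of the vectors $g_i$, $b_i$, $B_ix$. Its coefficients depend only on $(\gamma,s)$, as do all constants denoted by $K$.

The listed vectors are Lipschitz in $x$ and have norms at most $Ke(x)$. Also $e(x)\le K\|x-p\|$ and $0\le f_i(x)\le\langle g_i,x-p\rangle$, and similarly for $h_i$. Every corrector therefore satisfies
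$$|W(x)|\le Ke(x)\|x-p\|,\qquad |W(x)-W(y)|\le K\big(e(x)+\|x-y\|\big)\|x-y\|.\tag{2.4}$$
Given $W$, set
$$V(x)=\tfrac12\|x-p\|^2+W(x),\qquad D(x)=V(x)-V(Tx).$$

**Lemma 2.3.** *Suppose that one of the following holds.*

(a) *$W=0$, $D\ge0$, and $e(x_k)\to0$ whenever $\{x_k\}$ is bounded and $D(x_k)\to0$.*

(b) *There are a corrector and $\epsilon=\epsilon(\gamma,s)>0$ such that $D\ge\epsilon e^2$. This inequality remains valid when all $G_i,B_i,f_i,h_i$ are multiplied by any $t\in[0,1]$.*

*Then $\zeta_n\to p$ under* (C1)–(C3), *for every $\tau^*<1$ in case* (a) *and for some $\tau^*=\tau^*(\gamma,s)>0$ in case* (b).

*Proof.* We first show that
$$V(x)\ge\nu\|x-p\|^2\quad\text{for some }\nu>0.\tag{2.5}$$
Only case (b) needs proof. Let the subscript $t$ refer to the scaled mappings, and suppose that $V_t\ge0$ everywhere. Then $V_t\ge D_t\ge\epsilon e_t^2$. By (2.4), we also have $V_t\ge\frac14\|x-p\|^2-K^2e_t^2$. These two inequalities give (2.5) for $V_t$, with $\nu$ independent of $t$. Moreover, $V_0\ge0$ and
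$$|V_t(x)-V_{t'}(x)|\le K|t-t'|\,\|x-p\|^2.$$
So (2.5) passes from $t=0$ to $t=1$ in finitely many steps of length at most $\nu/K$.

Let $\vartheta_n$ be the bracket in the last line of (1.1). Put $D_n=D(\eta_n)$, $V_n=V(\zeta_n)$, $M_n=1+\|\zeta_n-p\|$ and
$$d_n^2=\frac{\tau_n^2(1-\xi)^2}N\sum_i\|\varpi_n-\Lambda_i\varpi_n\|^2 .$$
Then $\|\vartheta_n-\varpi_n\|\le d_n$, and Definition 1.1 gives
$$\|\vartheta_n-p\|^2\le\|\varpi_n-p\|^2-(1/\tau_n-1)d_n^2 .$$
In case (b), we have $e(\varpi_n)\le Ke(\eta_n)$, so (2.4) gives $|W(\vartheta_n)-W(\varpi_n)|\le\frac12D_n+Kd_n^2$. Choosing $\tau^*$ small in that case, we obtain in both cases a constant $\omega_0>0$ with
$$V(\vartheta_n)\le V(\eta_n)-\omega_0(D_n+d_n^2)\le V_n-\omega_0(D_n+d_n^2)+O(\varepsilon_nM_n).\tag{2.6}$$

The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and the convexity of the squared norm yield
$$V_{n+1}\le(1-\alpha_n)V(\vartheta_n)+\alpha_n\rho^2V_n+\alpha_n\langle F(p)-p,\zeta_{n+1}-p\rangle+\Gamma_n,$$
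where $\Gamma_n=W(\zeta_{n+1})-(1-\alpha_n)W(\vartheta_n)-\alpha_n\rho^2W(\zeta_n)$. In case (a), $\Gamma_n=0$. In case (b), we have
$$\|\zeta_{n+1}-\vartheta_n\|=O(\alpha_nM_n),\qquad e(\vartheta_n)+e(\zeta_n)=O\big(e(\eta_n)+d_n+\varepsilon_n\big).$$
Thus (2.4) and Young's inequality give $\Gamma_n\le\frac{\omega_0}4(D_n+d_n^2)+o(\alpha_n)M_n^2$. Together with (2.6), this shows that for large $n$,
$$\begin{aligned}V_{n+1}\le{}&\big(1-(1-\rho^2)\alpha_n\big)V_n-\tfrac{\omega_0}4(D_n+d_n^2)\\&+\alpha_n\langle F(p)-p,\zeta_{n+1}-p\rangle+o(\alpha_n)M_n^2 .\end{aligned}\tag{2.7}$$
The inner product is $O(M_n)$, and $M_n^2=O(1+V_n)$ by (2.5). Hence eventually
$$V_{n+1}\le\big(1-\tfrac12(1-\rho^2)\alpha_n\big)V_n+O(\alpha_n),$$
and all the sequences are bounded.

Consider a subsequence with $\liminf_k(V_{n_k+1}-V_{n_k})\ge0$. Along it, (2.7) gives $D_n\to0$ and $d_n\to0$, so $e(\eta_n)\to0$. Therefore $G_i\eta_n$, $B_i\eta_n$, $(I-\Lambda_i)\varpi_n$, $\varpi_n-\eta_n$ and $\zeta_{n+1}-\eta_n$ tend to zero along it. By Lemma 2.1(iv) and demiclosedness, all weak cluster points of $\{\zeta_{n_k+1}\}$ lie in $\Omega$. Since $p=P_\Omega F(p)$, we get
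$$\limsup_k\langle F(p)-p,\zeta_{n_k+1}-p\rangle\le0.$$
Lemma 2.2 gives $V_n\to0$, and (2.5) gives $\zeta_n\to p$. ∎

**Lemma 2.4.** *Let $\Lambda_i=I$ for all $i$, let $\Theta=\{0\}$, and let $T$ be linear. Suppose that $T$ acts as multiplication by $z$ on a subspace identified isometrically with $\mathbb R$ or $\mathbb C$.*

(i) *If $|z|>1$ and $F=0$, then for all parameters satisfying* (C1) *and* (C2) *there are starting points with $\|\zeta_n\|\to\infty$.*

(ii) *If $z=-1$, then $\zeta_n\not\to0$ for some constant $F$, some starting points and some parameters satisfying* (C1) *and* (C2).

*Proof.* We start in the given subspace.

(i) We have $|\zeta_{n+1}|\ge(1-\alpha_n)|z|(|\zeta_n|-\varepsilon_n)$. Hence there is $n_0$ such that $n\ge n_0$ and $|\zeta_n|\ge1$ imply $|\zeta_{n+1}|\ge|z|^{1/2}|\zeta_n|$. Choose $\zeta_0=\zeta_1$ so large that $|\zeta_{n_0}|\ge1$.

(ii) Take $F\equiv1$. Let $\alpha_n=(n+1)^{-1}$ for odd $n$ and $\alpha_n=(n+1)^{-2}$ for even $n\ge2$. If $y_n=(-1)^n\zeta_n$ tended to zero, then
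$$y_{n+1}-y_n=(-1)^{n+1}\alpha_n+o(\alpha_n).$$
These increments sum to $+\infty$, a contradiction. ∎

## 3. MAIN RESULTS

We begin with arbitrary maximal monotone mappings.

**Theorem 3.1.** *The pair $(\gamma,s)$ is admissible for $\mathcal M$ if and only if $s\ne(2,\dots,2)$ and*
$$\max_is_i<4,\qquad\sum_{i=1}^N\frac{\gamma_is_i}{4-s_i}\le1 .\tag{3.1}$$
*In that case every $\tau^*<1$ may be used. In particular, for $N\ge2$ and given weights, the supremum of $s_1$ over admissible pairs is $4/(1+\gamma_1)$.*

*Proof.* Condition (3.1) says that all $c_i>0$ and $S:=\sum_i\gamma_i/c_i\le2$. Assume this, and let $s_j\ne2$ for some $j$. We have
$$\sum_i\gamma_ic_i\|r_i\|^2-\tfrac12\|R\|^2=\sum_i\gamma_ic_i\Big\|r_i-\frac R{c_iS}\Big\|^2+\Big(\frac1S-\frac12\Big)\|R\|^2 .$$
With $W=0$, formulas (2.1)–(2.3) therefore express $D$ as a sum of nonnegative terms.

Suppose that $D\to0$ along a bounded sequence. Then $g_i-r_i/2\to0$, $r_i-R/(c_iS)\to0$, and the last two terms of (2.2) tend to zero. From $\langle g_j,x-p-g_j\rangle\to0$ and from (2.2) we get, respectively,
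$$\langle r_j,x-p\rangle=\tfrac12\|r_j\|^2+o(1),\qquad \langle r_j,x-p\rangle=c_j\|r_j\|^2+o(1).$$
Since $c_j\neq\frac12$, it follows that $r_j\to0$. Then $R\to0$, so all $r_i$, $g_i$ and $b_i$ tend to zero. Lemma 2.3(a) applies.

Conversely, suppose that (3.1) fails. There are real numbers $w_i$ such that
$$\Big(\sum_i\gamma_iw_i\Big)^2>2\sum_i\gamma_ic_iw_i^2 .$$
Indeed, take a coordinate vector if some $c_i\le0$, and take $w_i=1/c_i$ otherwise.

Let $\Sigma_1=\Sigma_2=\mathbb C$, viewed as a real plane, and let $\Upsilon=I$. For small $t>0$ put
$$\phi_i=tw_i,\qquad u_i=\tfrac12(1-e^{\mathrm i\phi_i}),\qquad y_i=1-s_iu_i\neq0.$$
The orthogonal projection of $y_i$ onto the line $\mathbb Re^{\mathrm i\phi_i}$ is
$$z_i=e^{\mathrm i\phi_i}\big(\tfrac{s_i}2+(1-\tfrac{s_i}2)\cos\phi_i\big)=1+\mathrm i\phi_i-c_i\phi_i^2+O(t^3).$$
Both $u_i$ and $z_i/y_i$ lie on the circle with diameter $[0,1]$, so multiplication by either is firmly nonexpansive. By Lemma 2.1(i), we may take these two multiplications as $G_i$ and $I-B_i$. Then $\Theta=\{0\}$, since some $u_i\ne0$. The mapping $T$ is multiplication by $z=\sum_i\gamma_iz_i$, and for small $t$,
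$$|z|^2=1+t^2\Big[\Big(\sum_i\gamma_iw_i\Big)^2-2\sum_i\gamma_ic_iw_i^2\Big]+O(t^3)>1 .\tag{3.2}$$
Lemma 2.4(i) excludes admissibility.

Finally, if all $s_i=2$, take $\Upsilon=G_i=I$ and $B_i=0$ on $\mathbb R$. Then $T=-I$, and Lemma 2.4(ii) applies. ∎

To pass beyond (3.1), we compare two consecutive points $x$ and $x^+=Tx$. If $X$ is a fixed linear combination of the $g_i$ and $b_i$, let $X^+$ be its value at $x^+$, and put
$$\bar X=\tfrac12(X+X^+),\qquad X'=\tfrac12(X-X^+).$$
We write $P\equiv Q$ if $P=Q+W(x)-W(x^+)$ for some corrector $W$. We write $P\preceq Q$ for the corresponding inequality. Since
$$\langle\bar X,Y'\rangle+\langle X',\bar Y\rangle=\tfrac12\big(\langle X,Y\rangle-\langle X^+,Y^+\rangle\big),$$
we have the rules
$$\langle\bar X,X'\rangle\equiv0,\qquad\langle\bar X,Y'\rangle\equiv-\langle X',\bar Y\rangle,\qquad\langle X,Y\rangle\equiv\langle\bar X,\bar Y\rangle+\langle X',Y'\rangle .\tag{3.3}$$
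Lemma 2.1(iii) and the firm nonexpansiveness of $B_i$ give
$$f_i(x^+)-f_i(x)\le-\langle g_i^+,R\rangle-2\|g_i'\|^2,\qquad\langle b_i',R-2r_i'\rangle\ge0 .\tag{3.4}$$
All estimates below remain valid under the scaling in Lemma 2.3(b), since it preserves firm nonexpansiveness, convexity and the common zero $p$.

**Theorem 3.2.** *Suppose that*
$$\max_is_i<4,\qquad\sum_i\gamma_i\max\{s_i,4/3\}<2.$$
*Then $(\gamma,s)$ is admissible for the class in which the $\Xi_i$ are subdifferentials and the $\chi_i$ are arbitrary maximal monotone mappings. Conversely, admissibility for $\mathcal S$ implies*
$$\sum_i\gamma_i\max\{s_i,1\}<2.\tag{3.5}$$
*In particular, if $4/3\le s_i<4$ for all $i$, then $(\gamma,s)$ is admissible for $\mathcal S$ if and only if $\sum_i\gamma_is_i<2$.*

*Proof.* For necessity, work on $\mathbb R$ with $\Upsilon=G_i=I$. Take $B_i=0$ if $s_i>1$, and $B_i=I$ otherwise. These mappings come from normal cones of subspaces, and $\Theta=\{0\}$. The mapping $T$ is multiplication by $1-\sum_i\gamma_i\max\{s_i,1\}$. Lemma 2.4 gives (3.5).

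For sufficiency, replace $(s_i,G_i)$ by $(\frac43,\frac34s_iG_i)$ whenever $s_i<\frac43$. This changes neither $T$ nor $\Theta$. So we may assume that $\frac43\le s_i<4$ and $\hat s:=\sum_i\gamma_is_i<2$. Put
$$\omega_i=\frac{c_i}{s_i-1}\in(0,2],\qquad\Phi(x)=\tfrac12\|x-p\|^2+\sum_i\gamma_is_if_i(x).$$
By (2.3) and (3.4),
$$\Phi(x^+)-\Phi(x)\le-\tfrac32\|R\|^2+\sum_i\gamma_iU_i,\tag{3.6}$$
where, with the index $i$ omitted,
$$U=2\langle r,R\rangle-E-s\langle g^+,R\rangle-2s\|g'\|^2+2\omega\langle b',R-2r'\rangle .$$
We claim that $U\preceq\frac{3s}4\|R\|^2$.

Let $k=b+sg/2$. Then $r=k+sg/2$ and $E=\|k\|^2+sc\|g\|^2$. Hence $U=P+sQ$, where
$$P=2\langle k,R\rangle-\|k\|^2+2\omega\langle k',R\rangle-4\omega\|k'\|^2,$$
$$Q=-c\|g\|^2+(2-\omega)\langle g',R\rangle-(2-\omega s)\|g'\|^2 .$$
We shall use the identities
$$1+4\omega=\frac3{s-1},\qquad1+\omega=\frac{3s}{4(s-1)},\qquad\omega s=c+\omega .$$

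To estimate $P$, let $v=k-sR/4$. By (3.3),
$$P\equiv\|\bar R\|^2-\|\bar R-\bar k\|^2-\frac{3\|v'\|^2}{s-1}+\frac{3s^2\|R'\|^2}{16(s-1)}+\frac2{s-1}\langle v',c\bar R\rangle .$$
Since $c\bar R-\bar v=\bar R-\bar k$, the last term satisfies
$$\frac2{s-1}\langle v',c\bar R\rangle\equiv\frac2{s-1}\langle v',\bar R-\bar k\rangle\le\|\bar R-\bar k\|^2+\frac{\|v'\|^2}{(s-1)^2}.$$
As $1/(s-1)\le3$, we obtain
$$P\preceq\|\bar R\|^2+\frac{3s^2}{16(s-1)}\|R'\|^2 .\tag{3.7}$$

To estimate $Q$, let $u=g-R/2$, $A=2-\omega\ge0$ and $\mu=\min\{c,A\}$. By (3.3),
$$Q\equiv-c\|\bar g\|^2+A\big(\langle u',\bar R\rangle-\|u'\|^2\big)+\tfrac A4\|R'\|^2 .$$
The expression in parentheses is at most $\frac14\|\bar R\|^2$. It is also $\equiv2\langle u',\bar g\rangle-\|u'\|^2\le\|\bar g\|^2$. Using these two bounds with weights $A-\mu$ and $\mu$, we get
$$Q\preceq\tfrac14\max\{A-c,0\}\|\bar R\|^2+\tfrac A4\|R'\|^2 .\tag{3.8}$$

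Add (3.7) and $s$ times (3.8). The coefficient of $\|R'\|^2$ is
$$\frac s4(1+\omega)+\frac s4(2-\omega)=\frac{3s}4.$$
The coefficient of $\|\bar R\|^2$ is
$$\max\Big\{1,\ 1+\frac s2-\frac{cs^2}{4(s-1)}\Big\}\le\max\Big\{1,\ 1+\frac s2-c\Big\}=\frac{3s}4,$$
because $s^2\ge4(s-1)$ and $s\ge\frac43$. Since $\|\bar R\|^2+\|R'\|^2\equiv\|R\|^2$, the claim follows.

Now (3.6) gives $\Phi(x^+)-\Phi(x)\preceq-\frac\ell2\|R\|^2$, where $\ell=\frac32(2-\hat s)>0$. Combine this with $\ell$ times (2.3) and divide by $1+\ell$. We obtain a corrector for which
$$D\ge\frac{\ell}{1+\ell}\sum_i\gamma_iE_i .$$
Since all $c_i>0$, (2.1) shows that the right side is at least $\epsilon e^2$ for some $\epsilon>0$. Lemma 2.3(b) applies. ∎

The next theorem determines how long a single step can be.

**Theorem 3.3.** *Let $N\ge2$, fix the weights, and put*
$$s^*=\min\Big\{1+\frac1{\gamma_1},\ \frac4{1-\gamma_1}\Big\}.$$

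(i) *If $(\gamma,s)$ is admissible for $\mathcal S$, then $s_1<1+1/\gamma_1$ and $s_1\le4/(1-\gamma_1)$.*

(ii) *If $0<s_1<s^*$, then there is $\sigma>0$ such that $(\gamma,s)$ is admissible for $\mathcal S$ whenever $0<s_2,\dots,s_N\le\sigma$.*

*Proof.* In this proof we abbreviate $\gamma_1$ to $\gamma$ and $s_1$ to $s$.

(i) The first bound follows from (3.5). For the second, work in $\mathbb R^2$ with $\Upsilon=I$. Let $P_\phi$ denote the orthogonal projection onto $\mathbb R(\cos\phi,\sin\phi)$. For small $t>0$ put $\phi=(1-\gamma)t/2$ and
$$G_1=P_\phi,\qquad B_1=P_0,\qquad G_j=0,\quad B_j=P_t\quad(j\ge2).$$
These mappings come from normal cones of subspaces, and $\Theta=\{0\}$. The matrix of $I-T=\gamma(P_0+s(I-P_0)P_\phi)+(1-\gamma)P_t$ is
$$\begin{pmatrix}1+O(t^2)&(1-\gamma)t+O(t^3)\\ \gamma s\phi+(1-\gamma)t+O(t^3)&\gamma s\phi^2+(1-\gamma)t^2+O(t^4)\end{pmatrix}.$$
Hence
$$\det(I-T)=\gamma(1-\gamma)\Big(1-\frac{(1-\gamma)s}4\Big)t^2+O(t^4).$$
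If $s>4/(1-\gamma)$, this is negative for small $t$. Then $T$ has a real eigenvalue greater than $1$, and Lemma 2.4(i) excludes admissibility.

(ii) Let $\Delta=\gamma^2+4\gamma-1$. Define $m>0$ and $\kappa=2m+1$ as follows.

*Case 1: $\Delta\ge0$.* Here $s^*=1+1/\gamma$. Take $m=(1-\gamma)/(2\gamma)$, so that $\kappa=1/\gamma$.

*Case 2: $\Delta<0$.* Here $s^*=4/(1-\gamma)$. Take $m=2/(1+\gamma)$. Then $1-\gamma\kappa=-\Delta/(1+\gamma)$ and $\kappa+1-s^*=-2\Delta/(1-\gamma^2)$.

In both cases,
$$\kappa>1,\qquad\gamma\kappa\le1,\qquad s<s^*\le\kappa+1 .\tag{3.9}$$

We first treat the mapping $T_0$ obtained by setting $s_2=\dots=s_N=0$, and we let $x^+=T_0x$. Put
$$h=\frac1{1-\gamma}\sum_{j\ge2}\gamma_jh_j,\qquad z=\nabla h(x),\qquad a=sg_1,\qquad b=b_1,\qquad r=a+b.$$
Then $R=\gamma r+(1-\gamma)z$. Let $\varphi=\gamma sf_1+(1-\gamma)h$. Lemma 2.1(iii), applied to $f_1$ and $h$, gives
$$\varphi(x^+)-\varphi(x)\le-\langle R^+-\gamma b^+,R\rangle-\frac{2\gamma}s\|a'\|^2-2(1-\gamma)\|z'\|^2 .$$
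We have $\langle R^+,R\rangle=\|\bar R\|^2-\|R'\|^2$. By (3.3),
$$\langle b^+,R\rangle\equiv\langle\bar b,\bar R\rangle-\langle b',R'\rangle-2\langle b',\bar R\rangle .$$
Also, $-2m\gamma\langle b',\bar R\rangle\le\frac\gamma2\|b'\|^2+2m^2\gamma\|\bar R\|^2$. Consequently,
$$\tfrac12\|R\|^2-\gamma E_1-(1-\gamma)\|z\|^2+m\big(\varphi(x^+)-\varphi(x)\big)\preceq H_0(\bar a,\bar b,\bar z)+H_1(a',b',z').\tag{3.10}$$
Here $H_0$ and $H_1$ are the following quadratic forms in $(a,b,z)$, in which $r$ and $R$ are the linear combinations defined above:
$$H_0=\big(\tfrac12-m+2m^2\gamma\big)\|R\|^2+m\gamma\langle b,R\rangle-\tfrac\gamma s\|a\|^2-\gamma\langle b,r\rangle-(1-\gamma)\|z\|^2,$$
$$H_1=\tfrac\kappa2\|R\|^2-m\gamma\langle b,R\rangle-\tfrac{\kappa\gamma}s\|a\|^2-\gamma\langle b,r\rangle-\kappa(1-\gamma)\|z\|^2+\tfrac\gamma2\|b\|^2 .$$
We show that both forms are negative definite.

With $\tilde a=a-(m+1)R$, completing squares gives
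$$\begin{aligned}-H_1={}&\frac\kappa4(1-\gamma\kappa)\|R\|^2+\kappa(1-\gamma)\|z-R/2\|^2+\gamma\kappa\Big(\frac1s-\frac1{\kappa+1}\Big)\|a\|^2\\&+\frac\gamma2\|\tilde a+b\|^2+\frac{\gamma(\kappa-1)}{2(\kappa+1)}\|\tilde a\|^2 .\end{aligned}$$
By (3.9), every term is nonnegative. If the sum vanishes, then $a=\tilde a=b=0$, so $R=0$ and $z=0$.

For $H_0$, put $w=r-z$. Then $r=R+(1-\gamma)w$ and $z=R-\gamma w$. Substitute $b=r-a$ and use
$$\langle a,r-mR\rangle\le\frac{\|a\|^2}{s^*}+\frac{s^*}4\|r-mR\|^2.$$
This yields
$$H_0\le Z-m(1-2m\gamma)\|R\|^2-\gamma\Big(\frac1s-\frac1{s^*}\Big)\|a\|^2,$$
where
$$Z=\big(m\gamma-\tfrac12\big)\|R\|^2+\gamma(1-\gamma)\big(m\langle w,R\rangle-\|w\|^2\big)+\frac{\gamma s^*}4\big\|(1-\gamma)w-(m-1)R\big\|^2 .$$
Inserting the values of $m$ and $s^*$, we find
$$Z=-\frac{(1-\gamma)\Delta}4\Big\|w-\frac R{2\gamma}\Big\|^2\ \text{ in Case 1},\qquad Z=\frac{\Delta\,\|R\|^2}{2(1+\gamma)^2}\ \text{ in Case 2}.$$
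Thus $Z\le0$ in both cases. Since $2m\gamma=\gamma\kappa-\gamma<1$, we get $H_0\le0$, and equality forces $R=a=0$. For such vectors $H_0=-\gamma\|b\|^2-(1-\gamma)\|z\|^2$, so equality also forces $b=z=0$.

The forms have real $3\times3$ coefficient matrices, so their definiteness is uniform over all Hilbert spaces. The right side of (3.10) is therefore at most a negative multiple of $\|a\|^2+\|b\|^2+\|z\|^2$. Moreover,
$$\sum_{j\ge2}\gamma_j\|B_jx\|^2=(1-\gamma)\|z\|^2+\sum_{j\ge2}\gamma_j\|B_jx-z\|^2 .$$
Put $e_0(x)=\|g_1\|+\|b_1\|+\sum_{j\ge2}\|B_jx\|$. We conclude that there are $\epsilon_0>0$ and a corrector $W$, built from $\varphi$, $g_1$, $b_1$ and the $B_jx$ with $j\ge2$, such that
$$\gamma E_1+\sum_{j\ge2}\gamma_j\|B_jx\|^2-\tfrac12\|x-T_0x\|^2+W(x)-W(T_0x)\ge\epsilon_0e_0(x)^2 .\tag{3.11}$$

Now let $s_2,\dots,s_N$ be positive. Keep the same $W$, and put $u=\sum_{j\ge2}s_j\|g_j\|$. For $j\ge2$ we have
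$$\|b_j-B_jx\|\le u,\qquad\|r_j-B_jx\|\le2u,\qquad\|Tx-T_0x\|\le2u.$$
This $W$ satisfies (2.4) with $e_0$ in place of $e$, and $e_0(T_0x)\le Ke_0(x)$. Comparing (2.3) with (3.11), we obtain
$$D(x)\ge\epsilon_0e_0(x)^2+\sum_{j\ge2}\gamma_js_j\|g_j\|^2-Ku\big(e_0(x)+u\big),$$
where $K$ and $\epsilon_0$ do not depend on $s_2,\dots,s_N$. The Cauchy–Schwarz inequality gives
$$u^2\le\Big(\sum_{j\ge2}\frac{s_j}{\gamma_j}\Big)\sum_{j\ge2}\gamma_js_j\|g_j\|^2 .$$
If $s_2,\dots,s_N$ are small enough, Young's inequality now yields
$$D(x)\ge\frac{\epsilon_0}2e_0(x)^2+\frac12\sum_{j\ge2}\gamma_js_j\|g_j\|^2\ge\epsilon\,e(x)^2$$
for some $\epsilon>0$ depending only on the weights and steps. Lemma 2.3(b) completes the proof. ∎

**Corollary 3.4.** *Let $N\ge2$. Every pair that is admissible for $\mathcal S$ satisfies*
$$\lambda_i<\frac{3+\sqrt5}{\|\Upsilon\|^2}\qquad(i=1,\dots,N),$$
*and no smaller constant has this property. The same is true for the subclass in which all $\chi_i$ and $\Xi_i$ are normal cones of closed convex sets.*

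*Proof.* The function $1+1/\gamma_1$ decreases and $4/(1-\gamma_1)$ increases. Both equal $3+\sqrt5$ at $\gamma_1=\sqrt5-2$. Apply Theorem 3.3, and note that its counterexamples use only normal cones. ∎

The damping of the fixed point step in Theorems 3.2 and 3.3 cannot be omitted.

**Example 3.5.** Suppose that (3.1) fails, and take $\phi_i$, $u_i$ and $z$ from the proof of Theorem 3.1, so that $|z|>1$. Let $G_i$ and $I-B_i$ now be the orthogonal projections of the plane $\mathbb C$ onto $\mathbb Ru_i$ and $\mathbb Re^{\mathrm i\phi_i}$. This problem belongs to $\mathcal S$, and $T(1)=z$.

For every $\tau<1$ close enough to $1$, the number $1+(z^{-1}-1)/\tau$ has modulus less than $1$. Let each $\Lambda_i$ be multiplication by this number. These mappings are $0$-demimetric and continuous, and $\Omega=\{0\}$. Take $q_n=1$, $\delta_n=1-\tau$, $F\equiv1$ and $\zeta_0=\zeta_1=1$. The bracket in the last line of (1.1) equals $\varpi_n/z$, so $\zeta_n=1$ for all $n$, whereas $\zeta^\dagger=0$.

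**Remark 3.6.** For $\mathcal M$, Theorem 3.1 classifies every pair $(\gamma,s)$. For $\mathcal S$, we have classified the pairs with steps in $[4/3,4)$ and found the exact supremum of each step for all weights. We do not classify all the remaining pairs, and we do not treat weights, step sizes or resolvent parameters that vary with $n$.

## REFERENCES

[1] S. BARTZ, M. N. DAO, and H. M. PHAN. Conical averagedness and convergence analysis of fixed point algorithms. *J. Global Optim.*, **82** (2022), pp. 351–373.

[2] H. H. BAUSCHKE and P. L. COMBETTES. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, (2017).

[3] C. BYRNE. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, **18** (2002), pp. 441–453.

[4] C. BYRNE, Y. CENSOR, A. GIBALI, and S. REICH. The split common null point problem. *J. Nonlinear Convex Anal.*, **13** (2012), pp. 759–775.

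[5] P. GISELSSON and W. M. MOURSI. On compositions of special cases of Lipschitz continuous operators. *Fixed Point Theory Algorithms Sci. Eng.*, (2021), Art. 25.

[6] B. GRIMMER. Provably faster gradient descent via long steps. *SIAM J. Optim.*, **34** (2024), pp. 2588–2608.

[7] X. HUANG, E. K. RYU, and W. YIN. Tight coefficients of averaged operators via scaled relative graph. *J. Math. Anal. Appl.*, **490** (2020), Art. 124211.

[8] K. R. KAZMI and S. H. RIZVI. An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. *Optim. Lett.*, **8** (2014), pp. 1113–1124.

[9] L. LESSARD, B. RECHT, and A. PACKARD. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, **26** (2016), pp. 57–95.

[10] A. MEGRETSKI and A. RANTZER. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, **42** (1997), pp. 819–830.

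[11] C. PAN and K. WANG. Inertial viscosity approximation methods for general split variational inclusion and fixed point problems in Hilbert spaces. *Symmetry*, **15** (2023), Art. 1502.

[12] P. PATEL and R. SHUKLA. Solving fixed point problems and variational inclusions using viscosity approximations. *Aust. J. Math. Anal. Appl.*, **21** (2024), No. 2, Art. 8.

[13] S. SAEJUNG and P. YOTKAEW. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.*, **75** (2012), pp. 742–750.

[14] M. SANTAMARIA. Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137, (2026).

[15] Y. SHEHU. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, (2026).

[16] T. SUZUKI. Reich's problem concerning Halpern's convergence. *Arch. Math.*, **92** (2009), pp. 602–613.

[17] W. TAKAHASHI. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.*, **24** (2017), pp. 1015–1028.

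[18] A. TAYLOR, B. VAN SCOY, and L. LESSARD. Lyapunov functions for first-order methods: tight automated convergence guarantees. *Proc. Mach. Learn. Res.*, **80** (2018), pp. 4897–4906.
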